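\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{geometry,lmodern,amsmath,amsthm,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{problem}{\sc $H$-Coloring Problem}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\Csp}{\textsc{Csp}}
\newcommand{\HCol}{\textsc{$H$-Coloring}}
\newcommand{\OIT}{\textsc{1-in-3-Sat}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\face}[2]{#1\langle #2\rangle}
\newcommand{\st}{{\ast}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title[A uniform Hell--Ne\v{s}et\v{r}il theorem]{A Uniform Hell--Ne\v{s}et\v{r}il Theorem: Gadgets of Size Linear in the Odd-Girth}
\author{Claude}
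\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many vertices a hardness reduction to \HCol{} has to spend on one clause. For every finite non-bipartite graph $H$ of odd-girth $g$, we reduce \OIT{} with $m$ clauses to \HCol{} on at most $|V_H|+576gm$ vertices. Thus the cost of a clause does not grow with the order, the degrees or the chromatic number of $H$, and it is bounded by an absolute constant when $H$ has a triangle. The argument uses ternary partial polymorphisms and gives a new, self-contained proof of the Hell--Ne\v{s}et\v{r}il theorem.

We deduce unconditional lower bounds whose constants do not depend on $H$. Once $n$ exceeds a fixed multiple of $|V_H|$, some non-$H$-colorable graphs with at most $n$ vertices require local consistency of level $\Omega(n/g)$, sum-of-squares refutations of degree $\Omega(n/g)$, and resolution refutations of size $2^{\Omega(n/g)}$. Odd cycles show that the dependence on $g$ is optimal in all of these results. We also show that the uniform lower bound fails for directed graphs.
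\end{abstract}

\maketitle

\section{Introduction}

This paper compares the \NP-hard graph homomorphism problems with one another. A {\em homomorphism} from a graph $G$ to a graph\footnote{Graphs are finite, undirected and loopless, except in Section~\ref{sec:digraphs}.} $H$ is a map $V_G\to V_H$ that sends edges to edges. Each fixed $H$ gives the following constraint satisfaction problem (\Csp).

\begin{problem}
The input is a graph $G$, and the question is whether $G$ has a homomorphism to $H$.
\end{problem}

Hell and Ne\v{s}et\v{r}il~\cite{HN} proved that this problem is \NP-complete for every non-bipartite $H$. Their theorem has since been reproved by algebraic, analytic and topological methods~\cite{Bulatov,Siggers,BK,KS,MO}. It does not say how efficiently a given $H$ simulates a clause. The algebraic proofs yield a clause gadget for every non-bipartite core $H$, namely the whole graph $H^3$ (see~\cite{BJK,NSZ}). The lower bounds that are transferred through such a gadget deteriorate as $H$ grows. For general \Csp s this loss is real: Jonsson, Lagerkvist and Roy~\cite{JLR} constructed \NP-complete problems that become ever easier as the domain grows.

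For graphs there is a natural candidate for the true parameter, the {\em odd-girth} $og(H)$, which is the length of a shortest odd cycle. The algorithms of Fomin, Heggernes and Kratsch~\cite{FHK} and of Carbonnel~\cite{Carbonnel} for odd cycles get faster as the cycle gets longer. Baril, Couceiro and Lagerkvist~\cite{BCL} met the same parameter while looking for size-preserving reductions and for the easiest \NP-hard \HCol{} problems. They proved that there is a non-empty $n$-ary relation with an \NP-complete \Csp{} and with strictly more partial polymorphisms than $H$ exactly when $n\geq og(H)$, and they suggested that a large odd-girth makes \HCol{} easier. This raises the converse question. Is a large odd-girth the {\em only} thing that can make \HCol{} easier? For instance, could there be larger and larger graphs, each with a triangle, that need larger and larger gadgets?

Our main result answers this question.

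\begin{theorem}\label{thm:main}
Let $H$ be a fixed non-bipartite graph and let $g=og(H)$. There is a polynomial-time reduction from {\em\OIT} to {\em\HCol} that maps each instance with $m$ clauses to a graph with at most $|V_H|+576gm$ vertices.
\end{theorem}

To our knowledge, no bound on the cost of a clause that is independent of $|V_H|$ was known, even for graphs with a triangle.

Fine-grained comparisons of \Csp s have usually been stated in terms of the best base $c$ of an $O^*(c^n)$ algorithm. Two recent preprints~\cite{OpenAI,Anthropic} announce subexponential algorithms for \textsc{3-Sat}, and this makes the infimum of such bases equal to $1$ for every $H$ (see~\cite[Corollary~10]{JLR}). We therefore make no complexity assumption. We measure hardness instead against local consistency, sum-of-squares and resolution, whose definitions are recalled in Section~\ref{sec:lower}. Atserias and Ochremiak~\cite{AO} ruled out sum-of-squares refutations of sublinear degree for each fixed non-bipartite $H$, through reductions whose size depends on $H$. Theorem~\ref{thm:main} gives bounds that hold for all $H$ with the same constant.

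\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. For every non-bipartite graph $H$ of odd-girth $g$ and every $n\geq n_0|V_H|$, there is a non-$H$-colorable graph $G$ with at most $n$ vertices such that
\begin{enumerate}
\item $G$ passes the local consistency test of level $\lceil cn/g\rceil$,
\item $G$ has a sum-of-squares pseudo-distribution of degree at least $cn/g$, and
\item every resolution refutation of the $H$-colorability formula of $G$ has size at least $2^{cn/g}$.
\end{enumerate}
\end{theorem}

The cycle $C_g$ attains all three bounds up to the constant $c$, and its clause gadgets have size $\Omega(g)$ (Theorem~\ref{thm:cycles}). In each of these measures, then, $C_g$ is an easiest target of odd-girth $g$, up to an absolute constant factor in the level, the degree or the exponent. It matters that the edges are undirected. The Hell--Ne\v{s}et\v{r}il theorem extends to digraphs without sources and sinks~\cite{BKN}, but Theorem~\ref{thm:lower} does not (Theorem~\ref{thm:digraphs}).

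The usual way to prove the dichotomy is to replace $H$ repeatedly by a smaller definable graph. The number of rounds depends on $H$, and the definitions become nested. We avoid this by making all extremal choices among {\em common neighborhoods}. Membership in such a set can be enforced by edges to one shared copy of $H$, with no new vertex per clause. The main step is the {\em square lemma}, which either produces a small gadget or turns a certain walk into a closed walk of length four. Four applications of it prove Theorem~\ref{thm:main}.

Several ingredients have earlier sources. The lattice of common neighborhoods was studied by Walker~\cite{Walker}. Walks of length $g-2$, and restrictions to neighborhoods of fixed vertices, already appear in~\cite{HN,Bulatov}. The square lemma was suggested by the absorption method of Barto and Kozik~\cite{BK} and by Ol\v{s}\'ak's loop arguments for infinite algebras~\cite{Olsak}, although it uses none of their results.

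The rest of the paper has the following structure. Section~\ref{sec:prel} defines gadgets and the associated reduction. Section~\ref{sec:square} proves the square lemma, and Section~\ref{sec:main} derives Theorem~\ref{thm:main} from it. Section~\ref{sec:lower} contains the lower bounds, the matching upper bounds and the directed counterexample. Section~\ref{sec:conclusion} lists two open questions.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$, and $t[j]$ for the $j$-th entry of a tuple $t$. The complement of a bit or of a binary word $v$ is $\bar v$. The target graph is always $H$, and $V=V_H$.

\subsection{Homomorphisms, cores and closed sets}

We write $G\to H$ if $G$ has a homomorphism to $H$, that is, if $G$ is {\em $H$-colorable}. A graph is a {\em core} if all of its endomorphisms are automorphisms. Every graph $H$ has an induced subgraph $H_0$ that is a core and satisfies $H\to H_0$. The graphs $H$ and $H_0$ define the same coloring problem and have the same odd-girth.

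The graph $H^k$ has vertex set $V^k$, and two tuples are adjacent if they are adjacent in every coordinate. Adjacency in $H$ and in $H^k$ is denoted by $\sim$. For $X\subseteq V^k$, let
\[N(X)=\{y\in V^k \mid y\sim x\text{ for all }x\in X\}.\]
Sets of this form are called {\em closed}. The smallest closed set containing $X$ is $\cl(X)=N(N(X))$, and we have $N(\cl(X))=N(X)$.

\subsection{Partial polymorphisms and the cost of a relation}

A ternary {\em partial polymorphism} of $H$ with domain $\Delta\subseteq V^3$ is a homomorphism $f$ from the induced subgraph $H^3[\Delta]$ to $H$. It is {\em idempotent} if $\Delta$ contains the diagonal $\{(a,a,a)\mid a\in V\}$ and $f(a,a,a)=a$ for all $a$. We apply $f$ to tuples coordinatewise.

\begin{definition}
A relation $T\subseteq V^r$ has {\em cost at most $s$} if it is defined by a conjunction of atoms $x\sim y$ and $x=y$, preceded by at most $s$ existential quantifiers. Each argument of an atom is either a variable or a vertex of $H$, used as a constant.
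\end{definition}

Atoms and constants are not counted. In particular, every closed subset of $V^k$ has cost $0$. A binary relation on $V^k$ is regarded as a $2k$-ary relation on $V$.

\begin{lemma}\label{lem:domain}
Let $T\subseteq V^r$ have cost at most $s$, and let $t_1,t_2,t_3\in T$. There is a set $\Delta\subseteq V^3$, consisting of the diagonal and at most $r+s$ other triples, such that $f(t_1,t_2,t_3)$ is defined and belongs to $T$ for every idempotent partial polymorphism $f$ with domain $\Delta$.
\end{lemma}

\begin{proof}
Extend each $t_\ell$ to an assignment $\rho_\ell$ of all the free and quantified variables that satisfies the atoms. Let $\Delta$ consist of the diagonal and the triples $(\rho_1(x),\rho_2(x),\rho_3(x))$. The assignment $x\mapsto f(\rho_1(x),\rho_2(x),\rho_3(x))$ satisfies every atom, because $f$ preserves edges and fixes constants.
\end{proof}

\subsection{Gadgets}

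An instance of \OIT{} is a list of {\em clauses}, each a triple of distinct Boolean variables. It is satisfiable if some assignment makes exactly one variable of each clause true. This problem is \NP-complete~\cite{Schaefer}.

\begin{definition}\label{def:gadget}
A {\em gadget} for $H$ consists of a set $\Delta\subseteq V^3$ containing the diagonal, a set $P$ of ordered pairs of distinct vertices, and a map $\chi\colon V^P\to\{0,1\}$, subject to two conditions.
\begin{enumerate}
\item For each $(a,b)\in P$, the triples $(b,a,a)$, $(a,b,a)$ and $(a,a,b)$ belong to $\Delta$.
\item For each idempotent partial polymorphism $f$ with domain $\Delta$, exactly one of $\chi(f_1),\chi(f_2),\chi(f_3)$ equals $1$, where $f_1,f_2,f_3\colon P\to V$ are given by
\[f_1(a,b)=f(b,a,a),\qquad f_2(a,b)=f(a,b,a),\qquad f_3(a,b)=f(a,a,b).\]
\end{enumerate}
The {\em size} of the gadget is the number of triples of $\Delta$ outside the diagonal.
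\end{definition}

Given a gadget and an instance $\varphi$ of \OIT, we build a graph $G_\varphi$. Take one copy of $H^3[\Delta]$ for each clause $(x_1,x_2,x_3)$. In this copy, for each $(a,b)\in P$, give the vertices $(b,a,a)$, $(a,b,a)$ and $(a,a,b)$ the names $[x_1;a,b]$, $[x_2;a,b]$ and $[x_3;a,b]$, respectively. Give each diagonal vertex $(a,a,a)$ the name $a$. Then identify all vertices that have the same name. No two vertices of one copy are identified, so $G_\varphi$ has no loops.

\begin{lemma}\label{lem:reduction}
Let $H$ be a core with a gadget of size $s$, and let $\varphi$ have $m\geq1$ clauses. Then $G_\varphi$ has at most $|V|+sm$ vertices, and $G_\varphi\to H$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
The count is immediate. Given a satisfying assignment, color the copy of each clause by the projection onto the position of its true variable. The vertex $[x;a,b]$ then receives $b$ if $x$ is true and $a$ otherwise. Hence the copies agree on shared vertices, and $G_\varphi\to H$.

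Conversely, let $h\colon G_\varphi\to H$. Since $H$ is a core, $h$ acts on the diagonal as an automorphism of $H$. After composing with its inverse, we may assume that $h$ is an idempotent partial polymorphism on every copy. Assign to each variable $x$ the value of $\chi$ on the map $(a,b)\mapsto h([x;a,b])$. By Definition~\ref{def:gadget}, every clause is satisfied.
\end{proof}

\section{The square lemma}\label{sec:square}

In this section $k\geq1$ is fixed, and $R$ and $S$ are symmetric binary relations on $V^k$.

\begin{definition}
An {\em $(R,S)$-seed} consists of $a_0,a_1,x_0,x_1,c_0,c_1\in V^k$ such that $S(a_0,a_1)$ and, for $i=0,1$,
\[R(x_i,c_i),\qquad x_i\sim a_i,\qquad c_i\sim a_0,\qquad c_i\sim a_1.\]
An {\em $(R,S)$-square} consists of $a,b,c,d\in V^k$ such that $S(a,b)$, $R(c,d)$, and each of $a,b$ is adjacent to each of $c,d$.
\end{definition}

The elements need not be distinct. When $c_0=c_1=c$, a seed is a walk $x_0\,a_0\,c\,a_1\,x_1$ whose pairs at distance two along the walk belong to $R$, $S$ and $R$, in this order. A square is a closed walk of length four with one diagonal in $R$ and the other in $S$.

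\begin{lemma}[Square lemma]\label{lem:square}
Suppose that $R$ and $S$ have cost at most $s$ and that there is an $(R,S)$-seed. Then there is an $(R,S)$-square, or $H$ has a gadget of size at most $144(2k+s)$.
\end{lemma}

For the rest of this section we assume that there is a seed and no square. We make two successive extremal choices and then read off the gadget.

\subsection{Frames}

A {\em point} is a pair $\ba=(\ba',\ba'')\in V^k\times V^k$. For a set $X$ of points, $X'$ and $X''$ denote its two projections. A {\em box} is a product of two closed subsets of $V^k$. The smallest box containing a non-empty set $X$ is
\[\bx(X)=\cl(X')\times\cl(X''),\]
and we say that $X$ {\em spans} this box. Two points $\ba$ and $\bb$ are {\em opposite} if $S(\ba',\bb'')$ and $S(\ba'',\bb')$. This relation is symmetric.

For non-empty sets of points $X$ and $Y$, we write $X\bowtie Y$ if there is a pair $(c,d)\in R$ with $c\in N(X'\cup X'')$ and $d\in N(Y'\cup Y'')$. This relation is also symmetric. Since taking the closure does not change a common neighborhood, we have the following rule, which we use without further mention:
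\[X\bowtie Y,\quad X_1\subseteq\bx(X),\quad Y_1\subseteq\bx(Y)\quad\Longrightarrow\quad X_1\bowtie Y_1.\]

\begin{definition}
A {\em frame} is a triple of boxes $(Z,K_0,K_1)$ such that $K_0,K_1\subseteq Z$, some point of $K_0$ is opposite to some point of $K_1$, and $K_i\bowtie Z$ for $i=0,1$.
\end{definition}

The seed provides a frame: let $K_i$ be spanned by the point $(a_i,a_i)$, and let $Z$ be spanned by these two points. Among all frames, we fix one in which $Z$ is minimal under inclusion and, for this $Z$, the pair $(K_0,K_1)$ is maximal under componentwise inclusion.

\begin{lemma}\label{lem:frame}
The chosen frame has the following properties.
\begin{enumerate}
\item If $\be_0,\be_1\in Z$ are opposite and $\{\be_i\}\bowtie\{\be_0,\be_1\}$ for $i=0,1$, then $\{\be_0,\be_1\}$ spans $Z$.
\item If $\be\in Z$ and $(K_i\cup\{\be\})\bowtie Z$, then $\be\in K_i$.
\item $Z\bowtie Z$ does not hold.
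\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the boxes spanned by $\{\be_0,\be_1\}$, $\{\be_0\}$ and $\{\be_1\}$ form a frame, and $Z$ is minimal. For (2), replacing $K_i$ by $\bx(K_i\cup\{\be\})$ gives a frame, and $(K_0,K_1)$ is maximal. For (3), let $\ba,\bb\in Z$ be opposite. If $(c,d)$ witnessed $Z\bowtie Z$, then $\ba',\bb'',c,d$ would form a square.
\end{proof}

\subsection{Cubes}

We describe the faces of $\{0,1\}^n$ by words $\omega\in\{0,1,\st\}^n$, where $\st$ marks a free coordinate. Two such words are {\em transversal} if, in every position, exactly one of them has a $\st$. For a map $p\colon\{0,1\}^n\to Z$, let $\face p\omega$ be the set of values of $p$ on the face $\omega$, {\em together with all of $K_i$} for each $i$ such that this face contains the constant word $i\cdots i$. For example, when $n=3$,
\[\face p{0\st0}=\{p(000),p(010)\}\cup K_0,\qquad \face p{0\st1}=\{p(001),p(011)\}.\]

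\begin{definition}
An {\em $n$-cube} is a map $p\colon\{0,1\}^n\to Z$ such that
\begin{enumerate}
\item[(C1)] $p(i\cdots i)\in K_i$ for $i=0,1$,
\item[(C2)] $p(v)$ and $p(\bar v)$ are opposite for every $v$, and
\item[(C3)] $\face p\omega\bowtie\face p{\omega'}$ for all transversal words $\omega,\omega'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cube}
Let $p$ be an $n$-cube.
\begin{enumerate}
\item For every map $\pi\colon[n]\to[m]$, the map $q(w)=p(w\circ\pi)$ is an $m$-cube.
\item For every $v$, the set $\{p(v),p(\bar v)\}$ spans $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), conditions (C1) and (C2) are clear. If $\omega$ and $\omega'$ are transversal, then so are $\omega\circ\pi$ and $\omega'\circ\pi$. As $\face q\omega\subseteq\face p{\omega\circ\pi}$ for every word $\omega$, condition (C3) follows.

For (2), apply (C3) to the words $v$ and $\st\cdots\st$. This gives $\{p(v)\}\bowtie\{p(v),p(\bar v)\}$, and the same holds with $\bar v$ in place of $v$. Now use (C2) and Lemma~\ref{lem:frame}(1).
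\end{proof}

Thus we may permute and identify the variables of a cube, and add dummy variables. We call a $2$-cube $p$ {\em null} if $p(ij)\in K_i$ for all $i,j$. Null and non-null $2$-cubes will represent the two truth values.

A non-null $2$-cube exists. Indeed, let $\ba_0\in K_0$ and $\ba_1\in K_1$ be opposite. The map $i\mapsto\ba_i$ is a $1$-cube by the definition of a frame, so $p(ij)=\ba_j$ is a $2$-cube. If it were null, then $K_0$ would contain both $\ba_0$ and $\ba_1$. Lemma~\ref{lem:cube}(2) would give $K_0=Z$, and hence $Z\bowtie Z$, contrary to Lemma~\ref{lem:frame}(3).

We now make the second extremal choice. Fix a non-null $2$-cube $q$ for which the pair of boxes
\[Y_0=\bx(\{q(00),q(01)\}),\qquad Y_1=\bx(\{q(10),q(11)\})\]
is minimal under componentwise inclusion. A cube $p$ is {\em confined} if $p(v)\in Y_i$ whenever the first letter of $v$ is $i$. By the choice of $q$,
\begin{equation}\label{eq:minimal}
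\text{if $p$ is a confined non-null $2$-cube, then $\{p(i0),p(i1)\}$ spans $Y_i$ for $i=0,1$.}
\end{equation}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:split}
Let $p$ be a confined $3$-cube, and consider the confined $2$-cubes
\[p_1(ij)=p(iji),\qquad p_2(ij)=p(iij),\qquad r(ij)=p(ijj).\]
\begin{enumerate}
\item At least one of $p_1$ and $p_2$ is null.
\item If both $p_1$ and $p_2$ are null, then $r$ is null.
\end{enumerate}
\end{lemma}

\begin{proof}
All definitions are symmetric under exchanging $0$ and $1$, and ``by symmetry'' refers to this exchange.

(1) Suppose that $p_2$ is not null. The set $\face p{\st0\st}$ contains $p(000)$ and $p(001)$, which span $Y_0$ by~\eqref{eq:minimal}. Its box therefore contains $p(010)$. It also contains $p(101)$, so it equals $Z$ by Lemma~\ref{lem:cube}(2). Condition (C3) for the words $0\st0$ and $\st0\st$ now gives
\[(K_0\cup\{p(010)\})\bowtie Z.\]
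By Lemma~\ref{lem:frame}(2), $p_1(01)=p(010)\in K_0$. By symmetry $p_1(10)\in K_1$, so $p_1$ is null.

(2) By assumption,
\[p(001),\,p(010)\in K_0\qquad\text{and}\qquad p(110),\,p(101)\in K_1.\]
Suppose that $r$ is not null. We reach a contradiction in three steps.

{\em Step 1: $Y_i\bowtie Z$ for $i=0,1$.} Modify $r$ on the two constant words by setting
\[\tilde r(00)=p(001),\quad \tilde r(01)=p(011),\quad \tilde r(10)=p(100),\quad \tilde r(11)=p(110).\]
The map $\tilde r$ satisfies (C1) and (C2). Since $\tilde r(ii)\in K_i$, we have $\face{\tilde r}\omega\subseteq\face r\omega$ for every word $\omega$, so it also satisfies (C3). It is confined, and it is not null because it agrees with $r$ on $01$ and $10$. By~\eqref{eq:minimal}, the set $\face p{0\st1}=\{\tilde r(00),\tilde r(01)\}$ spans $Y_0$.

On the other hand, $\face p{\st0\st}$ contains $p(101)$, and it contains $p(010)$ because it includes $K_0$. So it spans $Z$ by Lemma~\ref{lem:cube}(2). Condition (C3) for the words $0\st1$ and $\st0\st$ gives $Y_0\bowtie Z$. By symmetry, $Y_1\bowtie Z$.

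{\em Step 2: $\{r(0j),r(1j)\}$ spans $Z$ for $j=0,1$.} Here we use that points have two components. Fix $j$, and define
\[\be_i=\bigl(r(ij)',\ r(i\bar\jmath)''\bigr)\qquad(i=0,1).\]
The set $Y_i$ is a product and contains $r(i0)$ and $r(i1)$, so $\be_i\in Y_i\subseteq Z$. Condition (C2) for $r$ gives $S(r(0j)',r(1\bar\jmath)'')$ and $S(r(0\bar\jmath)'',r(1j)')$, which says that $\be_0$ and $\be_1$ are opposite. By Step~1, $\{\be_i\}\bowtie\{\be_0,\be_1\}$ for $i=0,1$. Hence $\{\be_0,\be_1\}$ spans $Z$, by Lemma~\ref{lem:frame}(1). In other words,
\[Z'=\cl(\{r(0j)',r(1j)'\})\qquad\text{and}\qquad Z''=\cl(\{r(0\bar\jmath)'',r(1\bar\jmath)''\}).\]
These equalities hold for both values of $j$, which proves the claim.

{\em Step 3: $r$ is null.} By Step~2, the set $\face r{\st0}$ spans $Z$. Condition (C3) for the words $0\st$ and $\st0$ gives $(K_0\cup\{r(01)\})\bowtie Z$, so $r(01)\in K_0$ by Lemma~\ref{lem:frame}(2). By symmetry $r(10)\in K_1$. This is the desired contradiction.
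\end{proof}

\subsection{The gadget}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $T$ be the set of confined $4$-cubes $p$ such that $p(ijjj)=q(ij)$ for all $i,j$. By Lemma~\ref{lem:cube}(1), it contains the three cubes
\[t_\ell(ij_1j_2j_3)=q(ij_\ell)\qquad(\ell=1,2,3).\]
For $p\in T$, consider the $2$-cubes
\[p_1(ij)=p(ijii),\qquad p_2(ij)=p(iiji),\qquad p_3(ij)=p(iiij).\]

We claim that exactly one of them is non-null. Applying Lemma~\ref{lem:split}(1) to the $3$-cube $p(ij_1j_2i)$ shows that $p_1$ or $p_2$ is null, and the other two pairs are handled in the same way. Suppose that all three are null. Then Lemma~\ref{lem:split}(2), applied to the same $3$-cube, shows that $p(ijji)$ is null. Applied next to the $3$-cube $p(ij_1j_1j_3)$, it shows that $p(ijjj)=q(ij)$ is null. This is false, and the claim follows.

We now regard $T$ as a relation on $V$ of arity $16\cdot2k=32k$, and bound its cost. Membership in a box has cost $0$, and so does equality with a constant. Condition (C2) concerns $8$ pairs of points, each of cost at most $2s$. Condition (C3) concerns $4^4/2=128$ unordered pairs of transversal words. For each of them we quantify $c,d\in V^k$, impose $R(c,d)$, and require the necessary adjacencies to values of $p$ and to the constants occurring in $K_0$ and $K_1$. This costs at most $2k+s$. The arity and the cost of $T$ therefore add up to at most
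\[32k+16s+128(2k+s)=144(2k+s).\]

Let $\Delta$ be the set given by Lemma~\ref{lem:domain} for $T$ and $t_1,t_2,t_3$. View points as tuples of $2k$ vertices, and let $P$ consist of the pairs of distinct vertices among
\[\bigl(q(ii)[u],\ q(i\bar\imath)[u]\bigr),\qquad i\in\{0,1\},\ u\in[2k].\]
At the word $i\bar\imath ii$, the cubes $t_1,t_2,t_3$ take the values $q(i\bar\imath),q(ii),q(ii)$. The words $ii\bar\imath i$ and $iii\bar\imath$ give the other two arrangements of these values. So the first condition of Definition~\ref{def:gadget} holds.

Extend each map $h\colon P\to V$ by $h(a,a)=a$. Put $\chi(h)=0$ if the point $h(q(ii),q(i\bar\imath))$, computed coordinatewise, belongs to $K_i$ for both values of $i$. Put $\chi(h)=1$ otherwise. If $f$ is an idempotent partial polymorphism with domain $\Delta$, then $p=f(t_1,t_2,t_3)$ belongs to $T$, and
\[p_\ell(i\bar\imath)=f_\ell\bigl(q(ii),q(i\bar\imath)\bigr).\]
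Thus $\chi(f_\ell)=1$ exactly when $p_\ell$ is non-null, which by the claim happens for exactly one $\ell$.
\end{proof}

\section{From a shortest odd cycle to a gadget}\label{sec:main}

We are now in a position to prove the algebraic form of our main result.

\begin{theorem}\label{thm:gadget}
Every non-bipartite graph $H$ of odd-girth $g$ has a gadget of size at most $576(g-1)$.
\end{theorem}

\begin{proof}
Suppose not. Since $144(8+4(g-3))=576(g-1)$, Lemma~\ref{lem:square} turns every seed into a square, provided that $k\leq4$ and the relations have cost at most $4(g-3)$.

Write $W(u,v)$ if $H$ has a walk of length $g-2$ from $u$ to $v$, and $D(u,v)$ if it has one of length $g-3$. When $g=3$, the relation $D$ is equality. Both relations are symmetric and have cost at most $g-3$. We use two facts.
\begin{itemize}
\item $W(u,v)$ holds if and only if $D(u',v)$ for some neighbor $u'$ of $u$.
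\item No pair in $D$ is an edge, since $H$ has no closed walk of length $g-2$.
\end{itemize}
Let $H'$ be the graph with vertex set $D\subseteq V^2$ in which $(u,w)$ and $(u',w')$ are adjacent when $u\sim w'$ and $w\sim u'$. By the second fact, $H'$ has no loops. The first three steps below find a triangle in $H'$, and the fourth gives a contradiction.

\medskip\noindent
{\em Step 1: a square with both diagonals in $W$.} Take $k=1$ and $R=S=W$. Let $v_0,\dots,v_{g-1}$ be a shortest odd cycle, with indices modulo $g$. Going around the cycle shows that $W(v_i,v_{i+2})$ for all $i$. Hence
\[a_0=v_1,\quad a_1=v_3,\quad x_0=v_0,\quad x_1=v_4,\quad c_0=c_1=v_2\]
is a seed. We obtain vertices $y_0,y_1,z_0,z_1$ such that $W(y_0,y_1)$, $W(z_0,z_1)$, and $y_i\sim z_j$ for all $i,j$.

\medskip\noindent
{\em Step 2: an edge of $H'$ whose ends have a common neighbor in $H^2$.} For $u=(u_0,u_1)$, write $u^\dagger=(u_1,u_0)$. Define a relation $Q$ on $V^2$ by
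\[Q(u,w)\iff u_i\sim w_i\ \text{ and }\ D(u_i,w_{1-i})\ \text{ for }i=0,1.\]
It is symmetric, it has cost at most $2(g-3)$, and $Q(u,w)$ implies $Q(u^\dagger,w^\dagger)$. Let $y=(y_0,y_1)$ and $z=(z_0,z_1)$. By the first fact, there are $\hat y,\hat z\in V^2$ with $Q(\hat y,y)$ and $Q(\hat z,z)$.

Take $k=4$, write the elements of $V^4$ as pairs of elements of $V^2$, and define
\begin{align*}
S\bigl((u,w),(u',w')\bigr)&\iff u'=u^\dagger\ \text{ and }\ w'=w^\dagger,\\
R\bigl((u,w),(u',w')\bigr)&\iff Q(u,w')\ \text{ and }\ Q(w,u').
\end{align*}
These relations are symmetric and have cost at most $4(g-3)$. A seed is given by
\begin{align*}
a_0&=(y,z),& x_0&=(\hat y,\hat z),& c_0&=(z,y),\\
a_1&=(y^\dagger,z^\dagger),& x_1&=(\hat y^\dagger,\hat z^\dagger),& c_1&=(z^\dagger,y^\dagger).
\end{align*}
In the resulting square, let $(\alpha,\beta)$ and $(\alpha^\dagger,\beta^\dagger)$ be the pair in $S$. The pair in $R$ provides $u,w\in V^2$ with $Q(u,w)$, such that $u$ is adjacent to $\alpha$ and $\alpha^\dagger$, and $w$ is adjacent to $\beta$ and $\beta^\dagger$. In particular,
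\begin{equation}\label{eq:step2}
u_i\sim w_i,\qquad D(u_i,w_{1-i}),\qquad u_i\sim\alpha_0,\qquad w_i\sim\beta_0\qquad(i=0,1).
\end{equation}

\medskip\noindent
{\em Step 3: a triangle in $H'$.} Take $k=2$, let $S$ be the edge relation of $H'$, and define
\[R\bigl((\xi,\eta),(\xi',\eta')\bigr)\iff D(\xi,\eta')\ \text{ and }\ D(\eta,\xi').\]
Both relations are symmetric and have cost at most $2(g-3)$. Put $a_i=(u_i,w_{1-i})$ and $c_0=c_1=(\alpha_0,\beta_0)$. By~\eqref{eq:step2}, we have $S(a_0,a_1)$, and $c_i$ is adjacent in $H^2$ to $a_0$ and $a_1$. We also have $W(u_i,\beta_0)$ and $W(w_{1-i},\alpha_0)$. So there are $\xi_i\sim u_i$ with $D(\xi_i,\beta_0)$ and $\eta_i\sim w_{1-i}$ with $D(\eta_i,\alpha_0)$. The elements $x_i=(\xi_i,\eta_i)$ complete a seed.

The resulting square consists of an edge of $H'$, with ends $e_0$ and $e_1$, and of two pairs $(\xi,\eta)$ and $(\xi',\eta')$ that are related by $R$. Since $D(\xi,\eta')$, the pair $(\eta',\xi)$ is a vertex of $H'$. Moreover, $\xi\sim e_i[1]$ and $\eta'\sim e_i[2]$ for $i=0,1$. Hence $(\eta',\xi)$, $e_0$ and $e_1$ form a triangle in $H'$.

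\medskip\noindent
{\em Step 4: a larger clique.} Let $B\cup\{b_0,b_1,b_2\}$ be a clique of maximum size in $H'$, where $b_0,b_1,b_2\notin B$ are distinct. Let $H''$ be the subgraph of $H'$ induced by the vertices that are adjacent in $H'$ to all of $B$. It contains the triangle $b_0b_1b_2$ and no $K_4$.

Write $\tau(u,w)=(w,u)$, so that $e,e'\in D$ are adjacent in $H'$ exactly when $\tau(e)\sim e'$ in $H^2$. Take $k=2$, let $S$ be the edge relation of $H''$, and let $R=\{(\tau(e),\tau(e'))\mid S(e,e')\}$. Adjacency to $B$ is expressed by atoms with constants, so both relations have cost at most $2(g-3)$, however large $B$ is. A seed is given by
\[a_i=b_i,\qquad x_i=\tau(b_{1-i}),\qquad c_i=\tau(b_2)\qquad(i=0,1).\]
A square consists of two edges $e_0e_1$ and $e_2e_3$ of $H''$ such that $\tau(e_2)$ and $\tau(e_3)$ are adjacent in $H^2$ to $e_0$ and $e_1$. The vertices $e_0,\dots,e_3$ are then pairwise adjacent in the loopless graph $H''$. They form a $K_4$, which is a contradiction.
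\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:gadget} to the core of $H$, and then Lemma~\ref{lem:reduction}. The gadget depends only on $H$, so $G_\varphi$ can be constructed in polynomial time.
\end{proof}

\section{Unconditional lower bounds and their optimality}\label{sec:lower}

The first two notions below apply to any \Csp{} instance. For \HCol, the variables are the vertices of $G$ and the constraints are its edges. A partial assignment {\em violates} a constraint if it assigns all of its variables and does not satisfy it.

A {\em $k$-strategy} is a non-empty family of partial assignments, each defined on at most $k$ variables and violating no constraint. The family must be closed under restriction, and every member defined on fewer than $k$ variables must extend, within the family, to any further variable. An instance {\em passes the local consistency test of level $k$} if it has a $k$-strategy.

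Let $\mathcal L_d$ be the span of the real functions on assignments that depend on at most $d$ variables, and let $\mathbf 1_f$ be the indicator of extending the partial assignment $f$. A {\em pseudo-distribution of degree $d$} is a linear functional $\pE$ on $\mathcal L_d$ such that $\pE[1]=1$, $\pE[F^2]\geq0$ for $F\in\mathcal L_{\lfloor d/2\rfloor}$, and $\pE[\mathbf 1_f]=0$ whenever $f$ assigns at most $d$ variables and violates a constraint. Such a functional rules out sum-of-squares refutations of degree $d$. It also gives a $\lfloor d/2\rfloor$-strategy, consisting of the $f$ on at most $\lfloor d/2\rfloor$ variables with $\pE[\mathbf 1_f]>0$. Indeed, $\mathbf 1_f=\mathbf 1_f^2$, and $\mathbf 1_f$ is the sum of the indicators of the extensions of $f$ to one more variable.

The {\em $H$-colorability formula} of $G$ has variables $X_{v,a}$ for $v\in V_G$ and $a\in V$. Its clauses are $\bigvee_aX_{v,a}$ for each $v$, the clauses $\neg X_{v,a}\vee\neg X_{v,b}$ for $a\neq b$, and the clauses $\neg X_{v,a}\vee\neg X_{w,b}$ for each edge $vw$ and all $a\not\sim b$. The size of a resolution refutation is its number of clauses. We allow weakening.

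\subsection{Lower bounds for every target}

We rely on the following known results.

\begin{theorem}[\cite{Grigoriev,Schoenebeck}]\label{thm:xor}
There is $\gamma>0$ such that, for all large $M$, some unsatisfiable system of at most $M$ linear equations over $\mathbb F_2$, with three variables per equation, has a pseudo-distribution of degree at least $\gamma M$.
\end{theorem}

\begin{theorem}[\cite{AD,BW}]\label{thm:width}
If an unsatisfiable $3$-CNF formula on $\nu$ variables has a $(w+1)$-strategy, where $w\geq3$, then all of its resolution refutations have size $2^{\Omega((w-3)^2/\nu)}$.
\end{theorem}

The transfer to \HCol{} is standard (compare~\cite{AO}). We give the details to show that no constant depends on $H$.

\begin{lemma}\label{lem:transfer}
There are absolute constants $\delta>0$ and $m_0$ with the following property. If the core of $H$ has a gadget of size $s$ and $m\geq m_0$, then some non-$H$-colorable graph with at most $|V|+sm$ vertices has a pseudo-distribution of degree $2\lceil\delta m\rceil$ and requires resolution refutations of size at least $2^{\delta m}$.
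\end{lemma}

\begin{proof}
Let $I$ and $J$ be instances, where the constraints of $I$ are ternary. Say that $J$ is {\em local over} $I$ if each variable $y$ of $J$ can be given a value $\lambda_y$, depending on at most three variables of $I$, so that each constraint of $J$ is satisfied whenever one particular constraint of $I$ is. In this case, a pseudo-distribution $\pE$ of degree $3d+3$ for $I$ gives the pseudo-distribution $F\mapsto\pE[F\circ\lambda]$ of degree $d$ for $J$. Normalization and positivity are clear. If $f$ violates a constraint of $J$, then $\mathbf 1_f\circ\lambda$ depends on at most $3d$ variables and vanishes whenever the corresponding constraint of $I$ holds. It is therefore a sum of indicators of violating assignments to at most $3d+3$ variables.

Start from a system given by Theorem~\ref{thm:xor}. Each equation can be expressed by a bounded number of \OIT{} clauses with fresh auxiliary variables~\cite{Schaefer}.\footnote{Repeated variables in a clause can be avoided. The clauses $(t,e,e_1)$, $(t,e,e_2)$, $(t,e_1,e_2)$ force $e=0$, and then $(x,y,e)$ and $(x',y,e)$ force $x=x'$.} For a suitable $M=\Theta(m)$, this gives an unsatisfiable instance $\varphi$ with at most $m$ clauses. It is local over the system, since the auxiliary variables of an equation can be chosen as functions of its three variables.

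Build $G_\varphi$ from the gadget of the core. By Lemma~\ref{lem:reduction}, it has at most $|V|+sm$ vertices and is not $H$-colorable. It is local over $\varphi$, by the coloring in the first part of the proof of that lemma; the unnamed vertices of a clause that is not satisfied are colored arbitrarily. Hence both $\varphi$ and $G_\varphi$ have pseudo-distributions of degree $\Omega(m)$, with an absolute constant.

Write each clause of $\varphi$ as five $3$-CNF clauses. By Theorem~\ref{thm:width}, the resulting formula requires refutations of size $2^{\Omega(m)}$. Let $v$ be the vertex $(a_1,a_2,a_3)$ in the copy of the clause $(x_1,x_2,x_3)$. Substitute for $X_{v,a}$ the value $0$, $x_\ell$, $\neg x_\ell$ or $1$, according as the set $\{j\mid a_j=a\}$ is $\emptyset$, $\{\ell\}$, $[3]\setminus\{\ell\}$ or $[3]$. This is consistent on shared vertices. Each clause of the $H$-colorability formula becomes a consequence of a single clause of $\varphi$, on the same three variables, and so can be derived in a bounded number of steps. Resolution is closed under substituting literals and constants for variables. Thus a refutation of size $L$ for $G_\varphi$ gives one of size $O(L)$ for $\varphi$, again with an absolute constant.
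\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:gadget} and Lemma~\ref{lem:transfer} with $m=\lfloor n/(1152g)\rfloor$. Since $g\leq|V|$, a large enough $n_0$ ensures that $m\geq m_0$ and $|V|+576gm\leq n$. The pseudo-distribution provides the strategy.
\end{proof}

\subsection{Odd cycles}

Identify the vertices of $C_g$ with $\Z_g$. An {\em arc of radius $\rho$} is a set of the form $\{a-\rho,\,a-\rho+2,\dots,\,a+\rho\}$. Lists $L(v)\subseteq\Z_g$, for $v\in V_G$, are {\em consistent} if they are non-empty and, for each edge $vw$, every color in $L(v)$ has a neighbor in $L(w)$. As in~\cite{FHK,Carbonnel}, our upper bound comes from lists that make the problem easy.

\begin{lemma}\label{lem:arcs}
If $G$ has consistent lists, each contained in an arc of radius at most $(g-3)/2$, then $G\to C_g$.
\end{lemma}

\begin{proof}
Represent each arc by a progression of integers with difference $2$, and color each vertex by the least element of its list. Let $vw$ be an edge. The differences $\alpha-\beta$, for $\alpha\in L(v)$ and $\beta\in L(w)$, all have the same parity and lie in an interval of length at most $2g-6$. The integers of this parity that are congruent to $\pm1$ modulo $g$ come in pairs $tg\pm1$, and consecutive pairs are $2g-2$ apart. So there is a single $t$ such that $\alpha$ and $\beta$ are adjacent exactly when $\alpha-\beta-tg=\pm1$.

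Let $\alpha_0$ and $\beta_0$ be the least elements of the two lists. Since $\alpha_0$ has a neighbor in $L(w)$, the odd integer $\alpha_0-\beta_0-tg$ is at least $-1$. Since $\beta_0$ has a neighbor in $L(v)$, it is at most $1$. Hence $\alpha_0$ and $\beta_0$ are adjacent.
\end{proof}

\begin{theorem}\label{thm:cycles}
Let $g\geq3$ be odd, let $G$ be a non-$C_g$-colorable graph with at most $n$ vertices, and let $u=\lceil12n/g\rceil$. Then $G$ has no $(u+2)$-strategy and no pseudo-distribution of degree $2u+4$, and its $C_g$-colorability formula has a resolution refutation of size $6^u(ng)^{O(1)}$. Moreover, every gadget for $C_g$ has size at least $\delta g/12$, where $\delta$ is the constant of Lemma~\ref{lem:transfer}.
\end{theorem}

\begin{proof}
We may assume that $G$ is connected. Let $r=\lfloor(g-3)/4\rfloor$, so that $r+1\geq g/6$. Then $\Z_g$ is covered by at most six arcs of radius $r$. Let $U$ be a maximal set of vertices of $G$ at pairwise distance more than $r$. The balls of radius $\lfloor r/2\rfloor$ around them are disjoint, and if $|U|\geq2$ then each has at least $(r+1)/2$ vertices. Hence $|U|\leq u$.

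Every vertex is within distance $r$ of $U$. So if the lists are consistent and those of $U$ lie in arcs of radius $r$, then all lists lie in arcs of radius at most $2r\leq(g-3)/2$. By Lemma~\ref{lem:arcs}, {\em no such lists exist}.

Given a $(u+2)$-strategy, choose a member $f$ with domain $U$, and let $L(v)$ be the set of values at $v$ of the extensions of $f$ in the strategy. These lists are consistent, and they are singletons on $U$. This is impossible, which proves the first two assertions.

For resolution, choose one of the covering arcs $A_v$ for each $v\in U$, and let $B$ be the clause $\bigvee_{v\in U}\bigvee_{a\notin A_v}X_{v,a}$. Start with the lists $A_v$ on $U$ and $\Z_g$ elsewhere. Repeatedly delete a color $b$ from a list $L(w)$ if it has no neighbor in $L(v)$ for some edge $vw$. Eventually a list becomes empty. At each deletion we derive $B\vee\neg X_{w,b}$ from $\bigvee_aX_{v,a}$, the clauses of the edge $vw$, and the clauses derived at earlier deletions. The empty list then gives $B$. This takes $(ng)^{O(1)}$ steps for each of the at most $6^u$ choices of arcs.

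We now eliminate the vertices $v\in U$ one at a time. Suppose that we have $B_0\vee\bigvee_{a\notin A}X_{v,a}$ for each covering arc $A$. The clauses $\neg X_{v,a}\vee\neg X_{v,b}$ give $B_0\vee\neg X_{v,b}$ for every $b$, and then $\bigvee_bX_{v,b}$ gives $B_0$. This takes $O(g^2)$ steps, and the size bound follows.

Finally, suppose that $C_g$ has a gadget of size $s$. By Lemma~\ref{lem:transfer} and the first assertion, $\delta m\leq12(g+sm)/g+3$ for all large $m$. Hence $s\geq\delta g/12$.
\end{proof}

\subsection{Directed graphs}\label{sec:digraphs}

For $q\geq3$, let $A_q$ be the arc digraph of $K_q$. Its vertices are the pairs $(a,b)\in[q]^2$ with $a\neq b$, and it has an arc from $(a,b)$ to $(b,c)$ whenever both are vertices. This digraph is loopless and strongly connected, and it has directed cycles of lengths $2$ and $3$. Its coloring problem is \NP-complete, because a graph is $q$-colorable exactly when its arc digraph maps to $A_q$. The short cycles nevertheless give no uniform lower bound.

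\begin{theorem}\label{thm:digraphs}
A digraph with $n$ vertices and no homomorphism to $A_q$ has no $(\lceil2n/q\rceil+2)$-strategy.
\end{theorem}

\begin{proof}
Call the digraph $G$. Replace each vertex $v$ by an edge with ends $v^-$ and $v^+$, and identify $v^+$ with $w^-$ for each arc $vw$. This gives a multigraph $G'$ with $n$ edges. Mapping $v$ to $(a,b)$ amounts to coloring $v^-$ by $a$ and $v^+$ by $b$, so $G'$ is not $q$-colorable. It therefore has a non-$q$-colorable subgraph $F$ that is a single loop or has minimum degree at least $q$. In both cases $F$ has at most $\lceil2n/q\rceil$ vertices.

For each vertex of $F$, choose one end that represents it, and let $U\subseteq V_G$ be the set of vertices to which these ends belong. Suppose that there is a strategy as in the statement, and let $f$ be a member with domain $U$. It colors the vertices of $F$ through their representatives. Let $v\in V_G$ correspond to an edge of $F$, and extend $f$ to $v$. Keeping $f$ fixed, we can use the two spare positions to follow the chain of identifications from either end of $v$ to its representative. The color does not change along the chain. As the two ends of $v$ have different colors, $F$ is properly $q$-colored, which is a contradiction.
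\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

We have shown that every non-bipartite graph $H$ simulates a clause with $O(og(H))$ vertices, apart from one shared copy of its core, and that odd cycles need this many. The same parameter determines, up to absolute constants, how easy \HCol{} can be for local consistency, sum-of-squares and resolution. We have not tried to optimize these constants, and it is natural to ask whether odd cycles are exactly extremal.

\begin{question}
Let $H$ have odd-girth $g$. Is the consistency level needed for {\em\HCol} on $n$ vertices always at least $(1-o(1))$ times the level needed for $C_g$?
\end{question}

Our gadgets have few vertices, but they may have many edges to the shared copy of $H$. The proof uses these edges to enforce membership in closed sets.

\begin{question}
If $H$ is a non-bipartite core with no $K_4$, can the number of such edges also be bounded by a function of $og(H)$?
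\end{question}

\end{document}
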